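\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algpseudocode,caption,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ports}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\far}{\operatorname{end}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Jump}{\texttt{Jump}}
\newcommand{\Geom}{\texttt{GeomWalk}}
\newcommand{\Range}{\texttt{RangeWalk}}

\begin{document}
\mainmatter
\title{Sampling Heat Kernel Pagerank in Time Nearly Linear in the Range of the Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sampling in the Time of the Range}
\institute{}
\maketitle

\begin{abstract}
Monte Carlo algorithms for heat kernel pagerank spend their time finding the
endpoints of random walks. We show that on every undirected graph with $m$
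edges, the endpoint of a $t$-step walk can be sampled to total variation error
$\epsilon$ in time $k\cdot(\log(mt)/\epsilon)^{O(1)}$, where $k$ bounds the
number of \emph{distinct} edges the walk is likely to traverse. The algorithm
uses no preprocessing and solves no linear systems. It doubles walks by means of
random matchings and stores the results.

We also show that on every input, every correct sampler needs nearly $k$ queries
to the graph. This determines the cost of sampling and of approximating heat
kernel pagerank for each graph, seed and temperature, up to factors polynomial
in $\log(mt)$ and $1/\epsilon$.
\end{abstract}

\section{Introduction}
Many questions about the neighborhood of a vertex in a large network are
answered by running a random walk from it. Heat kernel pagerank~\cite{chung} is
the distribution of the endpoint after a Poisson number of steps with mean $t$.
In local clustering, $t$ is at least about the reciprocal of the Cheeger ratio
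being sought, so the best clusters call for the longest walks.

Chung and Simpson~\cite{cs} proposed to approximate heat kernel pagerank by
sampling, at a cost that does not grow with $t$. Their bound holds if the
destination of a walk is available in constant time. To supply the destinations,
they stop each walk after a number $K$ of steps that depends only on the
accuracy. This truncation fails for large $t$. If a path of length $K+1$ joins
the seed to the center of a large star, then the center eventually holds almost
half of the probability, and no truncated walk reaches it. The question behind
their paper therefore remains: with only local access to a graph, what does it
cost to learn where a long walk ends?

A walk of $t$ steps may traverse far fewer than $t$ distinct edges. We call the
number of distinct edges its \emph{range}. The range is about $\sqrt t$ on a
path, and it is never more than $m$. It can also be much smaller than the region
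over which the endpoint is spread. As an example, subdivide each edge of a large
three-dimensional torus into $b$ edges and take $t=b^3$. The distribution of the
endpoint occupies volume about $b^{5/2}$, while the range is $O(b^2)$. Here both
simulating the walk and computing its distribution cost polynomially more than
the range. In this paper we prove that the range is the true cost, on every
graph.

\subsection{Previous work}
\paragraph{Computing the vector.}
With access to the whole graph, the distribution of a $t$-step walk can be
approximated in time $\tilde O(m\sqrt t)$~\cite{sv}, and a heat kernel vector in
time $\tilde O(m)$~\cite{osv}. Local methods were given for PageRank
in~\cite{acl} and for the heat kernel in~\cite{kg}. Recent work on
PageRank~\cite{wy,cwy,lxyz} has greatly reduced the dependence on the walk
length, and yields local clustering in time almost linear in the target
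volume~\cite{lxyz}. These methods write the vector down. To sample from it, they
must cover the region that carries most of its mass. Instance optimality has
been studied for the different task of estimating one PageRank
entry~\cite{bjtwy}.

\paragraph{Shortcutting walks.}
Barnes and Feige~\cite{bf} show that a walk on a connected graph needs $O(k^2)$
expected steps to traverse $k\le m$ distinct edges, which is tight on a path.
Kelner and M\k{a}dry~\cite{km} and Schild~\cite{schild} skip the repeated steps
in order to sample spanning trees. They preprocess the entire graph with
Laplacian solvers. The stitching methods of~\cite{dgp,lmos} join short walks
into long ones, but use each piece only once, so their total work is still at
least the length. Biswas, Pyne and Rubinfeld~\cite{bpr} give local access to the
positions of a walk on regular expanders and on certain Cayley and product
graphs. We know of no earlier sampler for general graphs whose time is nearly
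linear in the range.

\paragraph{Sources of our method.}
Our recursion is the derandomized square of Rozenman and Vadhan~\cite{rv}, with a
random matching in place of an expander. We store its values as Gosper's
Hashlife does for cellular automata~\cite{gosper}. Repeated squaring with
sparsification is the basis of~\cite{ps,mrsv}, where the guarantees are
spectral. The use of the triangle inequality for effective resistance to keep
sampled edges light comes from Kyng and Sachdeva~\cite{ks}. Our energy estimate
is a discrete Caccioppoli inequality, in the spirit of the gradient bounds
in~\cite{bdky,srs}.

\subsection{Our contributions}
Table~\ref{table:summary} compares our sampler with the methods above. The
results are as follows.
\begin{enumerate}[label={(\arabic*)}]
\item We sample the position of a walk after $t$ steps, optionally stopped at a
target set, in time nearly linear in its range (Theorem~\ref{thm:main}). The
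algorithm is not told the range.
\item We compute an $\epsilon$-approximate heat kernel pagerank vector, in the
sense of~\cite{cs}, in time of the same form (Theorem~\ref{thm:hkpr}).
\item We prove a nearly matching query lower bound for both problems on every
graph, seed and $t$ (Theorem~\ref{thm:lower}). It applies even to an algorithm
designed with that input in mind.
\end{enumerate}

\begin{table}
\centering
\begin{tabular}{c|c|c}\hline
Method & Time for one sample & Subdivided torus\\\hline
Direct simulation & $t$ & $b^3$\\
Global vector \cite{osv} & $m$ & $m$\\
Local vector \cite{acl,kg,lxyz} & at least the occupied volume & at least $b^{5/2}$\\
This work & the range & $b^2$\\\hline
\end{tabular}
\caption{Cost of one sample, omitting logarithms and the dependence on $\epsilon$.}
\label{table:summary}
\end{table}

The main difficulty is that the sampler reuses the same pieces of walk many
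times, so its trajectory is far from a true random walk. Each squaring gives a
spectral approximation, but that does not control total variation. We show that
the distribution of the endpoint is nevertheless almost correct after averaging
over the matchings. The same estimate, applied with randomly placed traps,
bounds the running time.

\subsection{Organization}
Section~\ref{sec:prelim} contains definitions. Section~\ref{sec:alg} gives the
algorithm and reduces its analysis to walks of geometric length, which are
treated in Section~\ref{sec:square}. Section~\ref{sec:hkpr} applies the sampler
to heat kernel pagerank, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}
\label{sec:prelim}
Let $G$ be a finite undirected graph. It may have parallel edges, but has no
loops or isolated vertices. We write $d_v$ for the degree of $v$, $\chi_v$ for
its indicator row vector, and $\dtv$ for total variation distance. Logarithms
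are natural, and $C$ denotes a sufficiently large absolute constant.

An algorithm is given a seed $u$ and an upper bound $m$ on the number of edges.
It can name only $u$ and the vertices returned by its queries. For such a vertex
$v$, it may ask for $d_v$, or for the $i$th edge at $v$. The second query returns
the other endpoint and the position of the edge in that endpoint's list.
(Remark~\ref{rem:position} removes the need for the position in simple graphs.)
Queries, arithmetic, and uniform, Bernoulli and Poisson draws have unit cost.

\subsection{Range and heat kernel pagerank}
Let $A$ be a set of target vertices, possibly empty, given by a membership query.
Let $X_0=u,X_1,\dots$ be the simple random walk on $G$, frozen when it reaches
$A$. Its \emph{range} $R_t$ is the number of distinct edges traversed in the
first $t$ steps.

When $A=\emptyset$ and $T$ is an independent Poisson variable of mean $t$, the
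distribution of $X_T$ is the \emph{heat kernel pagerank} $\rho_{t,u}$.

\begin{definition}[\cite{cs}]
\label{def:approx}
A vector $\nu$ is an \emph{$\epsilon$-approximate vector} of $\rho_{t,u}$ if
$(1-\epsilon)\rho_{t,u}(v)-\epsilon\le\nu(v)\le(1+\epsilon)\rho_{t,u}(v)$
whenever $\nu(v)\ne0$, and $\rho_{t,u}(v)\le\epsilon$ whenever $\nu(v)=0$.
\end{definition}

For a stochastic matrix $P$ and $0<\beta<1$, the PageRank operator is
$\Pi_\beta(P)=(1-\beta)\sum_{i\ge0}\beta^iP^i$. It satisfies
\begin{equation}\label{eq:product}
\Pi_\beta(P)=\frac{I+\beta P}{1+\beta}\,\Pi_{\beta^2}(P^2).
\end{equation}

\subsection{Wirings and their squares}
Let $V$ be the set of vertices outside $A$. Let $B=A\cup\{\dagger\}$ be the set
of absorbing states, where $\dagger$ is a new symbol. Fix an even integer $w$.
Each $v\in V$ owns $D_v=wd_v$ \emph{ports},
\[
\Ports_v=\{(v,i,c):1\le i\le d_v,\ 1\le c\le w\},
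\qquad \Ports=\bigcup_{v\in V}\Ports_v .
\]
We write $o(h)$ for the owner of a port $h$, and set $o(x)=x$ for $x\in B$.

\begin{definition}
A \emph{wiring} is a map $\theta:\Ports\to\Ports\cup B$ such that
$\theta(\theta h)=h$ whenever $\theta h\in\Ports$. Put $\far(h)=o(\theta h)$.
The \emph{chain} of $\theta$ moves from $v\in V$ to $\far(h)$ for a uniform
$h\in\Ports_v$, and fixes each state of $B$.
\end{definition}

Let $D$ be the diagonal matrix of the $D_v$. If $P$ is the chain of a wiring and
$P|_V$ is its $V\times V$ block, then $DP|_V$ is symmetric.

A \emph{matching} $\sigma$ is an involution of $\Ports$ without fixed points
that preserves every $\Ports_v$. The \emph{square} of $\theta$ by $\sigma$ is
\[
\theta^\sigma(h)=
\begin{cases}
\theta h&\text{if }\theta h\in B,\\
\theta\sigma\theta h&\text{otherwise.}
\end{cases}
\]
This is again a wiring, on the same set of ports.

The initial wiring depends on a set $F$ of edges, called \emph{traps}. Suppose
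the $i$th edge at $v$ is the $i'$th edge at $y$. Then $\theta_0(v,i,c)$ is
$\dagger$ if this edge is a trap. Otherwise it is $y$ if $y\in A$, and
$(y,i',c)$ if $y\notin A$. The chain $P_0$ of $\theta_0$ is the walk $X$, sent to
$\dagger$ when it uses a trap. The algorithm always runs with $F=\emptyset$.
Other choices of $F$ appear only in the analysis.

\section{Sampling the Endpoint of a Walk}
\label{sec:alg}
Let $\sigma_0,\sigma_1,\dots$ be independent uniform matchings. Put
$\theta_{j+1}=\theta_j^{\sigma_j}$, and let $P_j$ be the chain of $\theta_j$. One
step of $P_j$ stands for $2^j$ steps of the walk. We evaluate $\theta_j$ only
where it is needed and keep every value in a table.

\begin{algorithm}[H]
\caption*{\Jump$(j,h)$}
input: a level $j\ge0$ and a port $h$.\\
output: $\theta_j(h)$.
\begin{algorithmic}
\If{$(j,h)$ is in the table} \Return the stored value \EndIf
\If{$j=0$} $x\gets\theta_0(h)$
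\Else
  \State $x\gets\Jump(j-1,h)$
  \If{$x\notin B$} $x\gets\Jump(j-1,\sigma_{j-1}(x))$ \EndIf
\EndIf
\State store $x$ at $(j,h)$ and \Return $x$
\end{algorithmic}
\end{algorithm}

The matchings are also revealed on demand. When the partner of a port is first
requested, we draw it uniformly from the other unmatched ports of the same
vertex. A Fisher--Yates shuffle that stores only its displaced entries does this
with $O(1)$ dictionary operations.

The next procedure follows (\ref{eq:product}) to sample a walk with a geometric
number of double steps.

\begin{algorithm}[H]
\caption*{\Geom$(u,\beta,\eta)$}
input: a state $u$, a ratio $0<\beta<1$, an error $0<\eta<1$.\\
output: an approximate sample from $\chi_u\Pi_\beta(P_0^2)$.
\begin{algorithmic}
\State $\lambda\gets\log\frac{4m}{\eta(1-\beta)}$,\quad
$J\gets\big\lceil\log_2\frac{\log(4/\eta)}{1-\beta}\big\rceil$,\quad
$w\gets2\lceil C\lambda^4/\eta\rceil$
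\State start with an empty table and fresh matchings
\For{$j=1,\dots,J$}
  \State $\beta_j\gets\beta^{2^{j-1}}$
  \If{$u\notin B$ and a coin of bias $\beta_j/(1+\beta_j)$ lands heads}
    \State choose $h\in\Ports_u$ uniformly and set $u\gets o(\Jump(j,h))$
  \EndIf
\EndFor
\State \Return $u$
\end{algorithmic}
\end{algorithm}

A fixed length is approximated by a sum of geometric lengths.

\begin{algorithm}[H]
\caption*{\Range$(G,A,u,t,\epsilon)$}
input: a graph $G$, targets $A$, a seed $u$, an integer $t\ge0$, an error
$0<\epsilon<1/3$.\\
output: an approximate sample of $X_t$.
\begin{algorithmic}
\State $s\gets\lfloor t/2\rfloor$,\quad
$\ell\gets\lceil\log_2(1+\sqrt{2m})\rceil$,\quad
$N\gets\lceil2048\,\ell^4/\epsilon^2\rceil$
\If{$s<N$} simulate $t$ steps of $P_0$ and \Return the result \EndIf
\If{$t$ is odd} move $u$ by one step of $P_0$ \EndIf
\For{$N$ iterations}
  \State $u\gets\Geom(u,\ s/(s+N),\ \epsilon/(2N))$
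\EndFor
\State \Return $u$
\end{algorithmic}
\end{algorithm}

We say that an edge is \emph{read} if a simulated step uses it or if $\theta_0$
is evaluated at one of its ports.

\begin{theorem}\label{thm:main}
Let $L=\log(4m(t+1)/\epsilon)$. The algorithm \Range$(G,A,u,t,\epsilon)$ has the
following properties.
\begin{enumerate}[label={(\roman*)}]
\item Its output is within total variation distance $\epsilon$ of $X_t$.
\item For every edge set $F$, the probability that it reads an edge of $F$ is
within $\epsilon$ of the probability that $X_0,\dots,X_t$ traverses an edge of
$F$.
\item For every $k\ge1$, it runs in time $O(kL^{15}\epsilon^{-6})$ except with
probability at most $\P(R_t>k)+3\epsilon$.
\end{enumerate}
\end{theorem}

\subsection{Analysis of the sampling algorithm}
The analysis rests on two lemmas, both valid for every set of traps. The first
is proved in Section~\ref{sec:square}.

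\begin{lemma}\label{lem:geom}
The output of \Geom$(u,\beta,\eta)$ is within total variation distance $\eta$ of
$\chi_u\Pi_\beta(P_0^2)$.
\end{lemma}

The second says that the distribution changes slowly with time. It is a discrete
counterpart of Stein's analyticity theorem~\cite{stein}.

\begin{lemma}\label{lem:time}
Let $Q=P_0^2$. For every state $u$ and integer $s\ge1$,
\[
\dtv(\chi_uQ^{s-1},\chi_uQ^s)\le8\ell^2/s .
\]
\end{lemma}

\begin{proof}
Fix $f:V\cup B\to[0,1]$ and define the polynomial
$H(z)=\chi_u(I-z(I-Q))^sf$. For $z\in[0,1]$ the matrix is stochastic, so
$|H(z)|\le1$.

Let $f_1(x)$ be the expected value of $f$ at the point of absorption from $x$,
counting $0$ if there is no absorption. Then $Qf_1=f_1$, and $f_0=f-f_1$
vanishes on $B$ and satisfies $|f_0|\le1$. On functions vanishing on $B$, the
operator $Q$ is self-adjoint for the weights $d_v$, with spectrum in $[0,1]$. If
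$x\in[0,1]$ and $|z-1|\le1$, then $|1-zx|=|(1-x)+x(1-z)|\le1$. The weighted norm
of $f_0$ is at most $\sqrt{2m}$. Hence $|H(z)|\le1+\sqrt{2m}\le2^\ell$ on the
disc $|z-1|\le1$.

By Cauchy's estimate, the Taylor polynomial $H_\ell$ of degree $\ell$ at $z=1$
is within $1$ of $H$ on $[1/2,1]$. So $|H_\ell|\le2$ there. Markov's inequality
for polynomials gives $|H'(1)|=|H_\ell'(1)|\le8\ell^2$. Finally,
$H'(1)=s\,\chi_u(Q^s-Q^{s-1})f$.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
We prove (i) for an arbitrary set of traps, with $\chi_uP_0^t$ as the target
distribution. We may assume $s\ge N$. Let $v$ be the state at the start of the
loop. By Lemma~\ref{lem:geom}, the output is within $\epsilon/2$ of
$\chi_v\Pi_\beta(Q)^N=\E\,\chi_vQ^S$, where $S$ is a sum of $N$ independent
geometric variables of mean $s/N$. We have $\E S=s$ and
$\operatorname{Var}S=s(1+s/N)\le2s^2/N$. Also
\[
\dtv(\chi_vQ^S,\chi_vQ^s)\le16\ell^2|S-s|/s .
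\]
For $S\ge s/2$ this follows from Lemma~\ref{lem:time}, and otherwise the right
side exceeds $1$. Its expectation is at most $16\ell^2\sqrt{2/N}\le\epsilon/2$,
which proves (i).

For (ii), run the algorithm with no traps and with traps $F$, using the same
random choices. The runs agree until an edge of $F$ is first read. At that
moment the second run obtains $\dagger$. Every pending call of \Jump\ then
returns $\dagger$, and so does the algorithm. Thus the first run reads an edge of
$F$ exactly when the second outputs $\dagger$. Now apply (i) with traps $F$.

For (iii), let $\tilde R$ be the number of distinct edges read. If the entry
$(j,h)$ is computed, then so are $(j-1,h),\dots,(0,h)$. Hence $h$ is one of the
at most $2w\tilde R$ ports on edges that were read, and each table has at most
$2w(J+1)\tilde R$ entries. An entry costs $O(1)$ dictionary operations of
$O(\lambda)$ time each. Since $J=O(\lambda)$, one call of \Geom\ takes time
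$O(\lambda^6\eta^{-1}(1+\tilde R))$. Here $\lambda=O(L)$,
$N=O(L^4\epsilon^{-2})$ and $\eta=\epsilon/(2N)$, so the total time is
\begin{equation}\label{eq:time}
O\big(L^{14}\epsilon^{-5}(1+\tilde R)\big).
\end{equation}

To bound $\tilde R$, put each edge in $F$ independently with probability
$\epsilon/k$. The walk traverses an edge of $F$ with probability at most
$\P(R_t>k)+\epsilon$. Let $k'=k\epsilon^{-1}\log(1/\epsilon)$. A set of more than
$k'$ edges misses $F$ with probability at most $\epsilon$. So the algorithm
reads an edge of $F$ with probability at least $\P(\tilde R>k')-\epsilon$.
Averaging (ii) over $F$ gives $\P(\tilde R>k')\le\P(R_t>k)+3\epsilon$. With
(\ref{eq:time}), this proves (iii).
\qed\end{proof}

\begin{remark}
Personalized PageRank with jumping constant $\alpha$ needs only one call of
\Geom. Take one step with probability $(1-\alpha)/(2-\alpha)$, and then use
$\beta=(1-\alpha)^2$ and $\eta=\epsilon$. The same proof gives time
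$O(k\lambda^7\epsilon^{-2})$.
\end{remark}

\begin{remark}\label{rem:position}
In a simple graph, ordinary neighbor queries suffice. We reorder each adjacency
list by a uniform permutation revealed on demand. An edge first seen from its
other end receives a uniform unused position. To fill an unused position, we
draw unread entries of the true list until one gives a neighbor that has not yet
been placed. Each discarded entry belongs to an edge already read, so the total
number of queries is $O(1+\tilde R)$.
\end{remark}

\section{Squaring with Random Matchings}
\label{sec:square}
We now prove Lemma~\ref{lem:geom}, one squaring at a time. Keep the parameters
of \Geom, and put
\[
\tau=6J/w,\qquad\delta=1/(4J).
\]
Fix a wiring $\theta$ with chain $P$, and fix $0<\gamma\le\beta$. Let $\sigma$ be
a uniform matching and $P_\sigma$ the chain of $\theta^\sigma$. Define the
symmetric positive definite matrices
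\[
M=D(I-\gamma P^2|_V),\qquad M_\sigma=D(I-\gamma P_\sigma|_V).
\]
Each is the Laplacian of an electrical network on $V$ and one grounded vertex.
We identify all of $B$ with the ground. Thus vectors in $\R^V$ are extended by
zero to $B$, and the unit vector $e_x$ is $0$ for $x\in B$.

\begin{definition}
A \emph{two-step pair} of $\theta$ is a pair $(\far(a),\far(b))$ with
$o(a)=o(b)$, or a pair $(o(a),\far(a))$ with $\far(a)\in B$. We call
$(\theta,\gamma)$ \emph{$\tau'$-light} if every two-step pair $(x,y)$ satisfies
\[
\gamma\,(e_x-e_y)^TM^{-1}(e_x-e_y)\le\tau'.
\]
We call $\sigma$ \emph{good} if
$(1-\delta)M\preceq M_\sigma\preceq(1+\delta)M$.
\end{definition}

The central estimate is that one squaring introduces very little bias.

\begin{lemma}\label{lem:bias}
If $(\theta,\gamma)$ is $\tau$-light, then for every state $u$ and every
$f:V\cup B\to[0,1]$,
\[
\big|\E\,\chi_u\Pi_\gamma(P_\sigma)f-\chi_u\Pi_\gamma(P^2)f\big|
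=O\big(\tau(\lambda+\log w)\big).
\]
\end{lemma}

\subsection{Switching two ports}
For a function $\xi$ on $V\cup B$ and a port $a$, write $\xi_a=\xi(\far(a))$ and
$\nabla_a\xi=\xi_a-(P\xi)(o(a))$. The values $\nabla_a\xi$ sum to zero over each
$\Ports_v$, so
\begin{equation}\label{eq:var}
\sum_{a,b\in\Ports_v}(\xi_a-\xi_b)(\psi_a-\psi_b)
=2D_v\sum_{a\in\Ports_v}\nabla_a\xi\,\nabla_a\psi .
\end{equation}
Define the bilinear forms
\begin{align*}
\En(\xi,\psi)&=\sum_a\nabla_a\xi\,\nabla_a\psi
+\sum_{a:\,\theta a\in B}\big(\xi(o(a))-\xi_a\big)\big(\psi(o(a))-\psi_a\big),\\
Y_\sigma(\xi,\psi)&=\sum_a\nabla_a\xi\,\nabla_{\sigma a}\psi,
\qquad\langle\xi,\psi\rangle=\sum_{v\in V}D_v\,\xi(v)\psi(v).
\end{align*}

\begin{claim}
If $\xi$ vanishes on $B$, then
\begin{equation}\label{eq:forms}
\langle\xi,(I-P^2)\psi\rangle=\En(\xi,\psi),\qquad
\langle\xi,(P_\sigma-P^2)\psi\rangle=Y_\sigma(\xi,\psi).
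\end{equation}
\end{claim}

\begin{proof}
Expand each left side as a sum over the first port $h$ that is used. If
$\theta h\in B$, the contributions are $\xi(o(h))(\psi(o(h))-\psi_h)$ and $0$.
The other ports correspond, through $a=\theta h$, to the ports $a$ with
$\far(a)\in V$. Their contributions are $\xi_a\nabla_a\psi$ and
$\xi_a\nabla_{\sigma a}\psi$. We may include the ports with $\far(a)\in B$ in
these sums, since $\xi_a=0$ for them. We may then replace $\xi_a$ by
$\nabla_a\xi$, since $\nabla\psi$ sums to zero at each vertex.
\qed\end{proof}

Regarding $Y_\sigma$ as a matrix on $\R^V$, we obtain
\begin{equation}\label{eq:M}
\xi^TM\xi=(1-\gamma)\langle\xi,\xi\rangle+\gamma\,\En(\xi,\xi),
\qquad M_\sigma=M-\gamma Y_\sigma .
\end{equation}
The port $\sigma a$ is uniform among the other ports of $o(a)$. So the mean of
$Y_\sigma$ is
\begin{equation}\label{eq:mean}
\bar Y(\xi,\psi)=-\sum_v\frac1{D_v-1}\sum_{a\in\Ports_v}\nabla_a\xi\,\nabla_a\psi .
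\end{equation}

For $a,b\in\Ports_v$, let $\sigma^{ab}$ be the conjugate of $\sigma$ by the
transposition of $a$ and $b$. The map $\sigma\mapsto\sigma^{ab}$ is an involution
that preserves the uniform distribution. Put
$T_{ab}=Y_\sigma-Y_{\sigma^{ab}}$. This is zero if $b=\sigma a$, and otherwise
\begin{equation}\label{eq:T}
T_{ab}(\xi,\psi)=(\xi_a-\xi_b)(\psi_{\sigma a}-\psi_{\sigma b})
+(\xi_{\sigma a}-\xi_{\sigma b})(\psi_a-\psi_b).
\end{equation}
As a matrix, (\ref{eq:T}) is $pq^T+qp^T$, where
\[
p=e_{\far(a)}-e_{\far(b)},\qquad q=e_{\far(\sigma a)}-e_{\far(\sigma b)}.
\]

Let $S_1=\sum\nabla_a\xi\,\nabla_{\sigma a}\psi$ and
$S_0=\sum\nabla_a\xi\,\nabla_a\psi$, both summed over $\Ports_v$. The right side
of (\ref{eq:T}) sums to $4D_vS_1$ over all ordered pairs in $\Ports_v$, and to
$4S_1-4S_0$ over the pairs with $b=\sigma a$. Therefore
\begin{equation}\label{eq:stein}
Y_\sigma-\bar Y=\sum_v\frac1{4(D_v-1)}\sum_{a,b\in\Ports_v}T_{ab}.
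\end{equation}

We use the following matrix concentration inequality.

\begin{lemma}[{\cite[Theorem 4.1]{mjcft}}]\label{lem:mackey}
Let $(\sigma,\sigma')$ be an exchangeable pair in a finite set, and let
$Z=Z(\sigma)$ and $Z'=Z(\sigma')$ be symmetric $n\times n$ matrices. Suppose that
for some $0<\alpha\le1$ and $\kappa>0$,
\[
\E[Z-Z'\mid\sigma]=\alpha Z,\qquad
\tfrac1{2\alpha}\E[(Z-Z')^2\mid\sigma]\preceq\kappa I .
\]
Then $\P(\|Z\|\ge x)\le2n\,e^{-x^2/(2\kappa)}$ for all $x\ge0$.
\end{lemma}

\begin{lemma}\label{lem:good}
If $(\theta,\gamma)$ is $\tau$-light, then $\sigma$ is good except with
probability at most $e^{-\lambda}w^{-2}$.
\end{lemma}

\begin{proof}
Let $Z=\gamma M^{-1/2}(Y_\sigma-\bar Y)M^{-1/2}$. Choose each ordered pair
$a,b\in\Ports_v$ with probability $\alpha/(4(D_v-1))$ and set
$\sigma'=\sigma^{ab}$. With the remaining probability set $\sigma'=\sigma$. For
small $\alpha$ this defines an exchangeable pair, and (\ref{eq:stein}) gives
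$\E[Z-Z'\mid\sigma]=\alpha Z$.

Put $\hat p=\sqrt\gamma M^{-1/2}p$ and $\hat q=\sqrt\gamma M^{-1/2}q$. By
lightness their squared norms are at most $\tau$, so
\[
(\hat p\hat q^T+\hat q\hat p^T)^2\preceq2\tau(\hat p\hat p^T+\hat q\hat q^T).
\]
By (\ref{eq:var}) and (\ref{eq:M}),
$\sum_v(2D_v)^{-1}\sum_{a,b}\hat p\hat p^T\preceq I$, and the same holds for
$\hat q$. Hence Lemma~\ref{lem:mackey} applies with $\kappa=2\tau$.

By (\ref{eq:mean}) and (\ref{eq:M}), the norm of
$\gamma M^{-1/2}\bar YM^{-1/2}$ is at most $1/(w-1)\le\delta/2$. So $\sigma$ is
good unless $\|Z\|\ge\delta/2$. This has probability at most
$2|V|\exp(-w/(1536J^3))$. Since $2|V|\le e^\lambda$, $J=O(\lambda)$ and
$w\ge C\lambda^4$, the bound follows.
\qed\end{proof}

\subsection{The bias of one squaring}
Fix $u\in V$ and $f:V\cup B\to[0,1]$. Let
\[
\varphi=\Pi_\gamma(P^2)f,\qquad g=M_\sigma^{-1}e_u .
\]
The function $\varphi$ takes values in $[0,1]$ and does not depend on $\sigma$.
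The Green function $g$ does. It satisfies $0\le g\le1/(1-\gamma)$, because
$D_xg(x)=\sum_i\gamma^iP_\sigma^i(u,x)$ for $x\in V$. We write $D(V)=\sum_vD_v$,
and note that $D(V)/(1-\gamma)\le we^\lambda$.

The next lemma bounds the total interaction between the gradients of $g$ and
$\varphi$. The bound is only logarithmic in the length of the walk.

\begin{lemma}\label{lem:energy}
If $\sigma$ is good and $\pi$ is either $\sigma$ or the identity, then
\[
\gamma\sum_v\frac1{D_v}\sum_{a,b\in\Ports_v}
|g_a-g_b|\,|\varphi_{\pi a}-\varphi_{\pi b}|=O(\lambda+\log w).
\]
\end{lemma}

\begin{proof}
Let $r=\sqrt g$. We first bound the energy of $r$. Put $\zeta=1/D(V)$,
$\omega=\log(1+g/\zeta)$ and $\hat r=\sqrt{g+\zeta}-\sqrt\zeta$. Both functions
vanish at the ground. Apply the inequality
$4(\sqrt x-\sqrt y)^2\le(x-y)(\log x-\log y)$ to the values of $g+\zeta$ on each
edge of the network of $M_\sigma$. This gives
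\[
4\,\hat r^TM_\sigma\hat r\le\omega^TM_\sigma g=\omega(u)\le\log(1+we^\lambda).
\]
Since $|r-\hat r|\le\sqrt\zeta$ and $M_\sigma\preceq2D$, we also have
$(r-\hat r)^TM_\sigma(r-\hat r)\le2$. As $\sigma$ is good,
\begin{equation}\label{eq:r}
r^TMr=O(\lambda+\log w).
\end{equation}

Next we bound the energy of $r\varphi$. For any states $x,y$,
\begin{align*}
\big(r\varphi(x)-r\varphi(y)\big)^2
={}&\big(g\varphi(x)-g\varphi(y)\big)\big(\varphi(x)-\varphi(y)\big)\\
&+\varphi(x)\varphi(y)\big(r(x)-r(y)\big)^2 .
\end{align*}
By (\ref{eq:var}), $\En$ is a nonnegative combination of products of such
differences. So $\En(r\varphi,r\varphi)\le\En(g\varphi,\varphi)+\En(r,r)$. The
definition of $\varphi$ gives $\gamma(I-P^2)\varphi=(1-\gamma)(f-\varphi)$. By
(\ref{eq:forms}),
\[
\gamma\,\En(g\varphi,\varphi)=(1-\gamma)\langle g\varphi,f-\varphi\rangle
\le(1-\gamma)\langle r,r\rangle .
\]
Together with (\ref{eq:M}), this shows
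\begin{equation}\label{eq:rphi}
\gamma\,\En(r\varphi,r\varphi)\le r^TMr .
\end{equation}

Now fix $v$. Write $\|\xi\|_v^2=\sum_{a\in\Ports_v}(\nabla_a\xi)^2$ and
$\bar r=(Pr)(v)$. From $g_a=\bar r^2+2\bar r\nabla_ar+(\nabla_ar)^2$ we get
\[
|g_a-g_b|\le2\bar r|r_a-r_b|+(\nabla_ar)^2+(\nabla_br)^2 .
\]
We also have $\bar r\varphi_a=r_a\varphi_a-\varphi_a\nabla_ar$. Subtracting the
mean over $\Ports_v$ is an orthogonal projection, so
$\bar r\|\varphi\|_v\le\|r\varphi\|_v+\|r\|_v$. By the Cauchy--Schwarz
inequality, (\ref{eq:var}) and $0\le\varphi\le1$,
\begin{align*}
\frac1{D_v}\sum_{a,b\in\Ports_v}|g_a-g_b|\,|\varphi_{\pi a}-\varphi_{\pi b}|
&\le4\bar r\|r\|_v\|\varphi\|_v+2\|r\|_v^2\\
&\le8\|r\|_v^2+2\|r\varphi\|_v^2 .
\end{align*}
Multiply by $\gamma$ and sum over $v$. By (\ref{eq:M}) and (\ref{eq:rphi}) the
result is at most $10\,r^TMr$, and (\ref{eq:r}) finishes the proof.
\qed\end{proof}

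\begin{proof}[Lemma~\ref{lem:bias}]
The case $u\in B$ is trivial, so let $u\in V$. The function
$\Pi_\gamma(P_\sigma)f-\varphi$ vanishes on $B$, and $I-\gamma P_\sigma$ maps it
to $\gamma(P_\sigma-P^2)\varphi$. Pairing with $g$ and using (\ref{eq:forms}),
\[
\chi_u\Pi_\gamma(P_\sigma)f-\varphi(u)=\gamma Y_\sigma(g,\varphi).
\]
Let $g^{ab}=M_{\sigma^{ab}}^{-1}e_u$. The substitution $\sigma\mapsto\sigma^{ab}$
changes the sign of $T_{ab}$ and exchanges $g$ with $g^{ab}$. So (\ref{eq:stein})
gives
\begin{equation}\label{eq:parts}
\E\,Y_\sigma(g,\varphi)=\E\Big[\bar Y(g,\varphi)
+\sum_v\frac1{8(D_v-1)}\sum_{a,b\in\Ports_v}T_{ab}(g-g^{ab},\varphi)\Big].
\end{equation}

Suppose $\sigma$ is good and $b\ne\sigma a$. We have
$M_{\sigma^{ab}}=M_\sigma+\gamma(pq^T+qp^T)$. By lightness,
$M_{\sigma^{ab}}\succeq(1-\delta-2\tau)M\succeq M/2$. The resolvent identity
gives
\[
g-g^{ab}=\gamma M_{\sigma^{ab}}^{-1}\big(p\,(q^Tg)+q\,(p^Tg)\big).
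\]
By lightness again, both $|p^T(g-g^{ab})|$ and $|q^T(g-g^{ab})|$ are at most
$2\tau(|p^Tg|+|q^Tg|)$. Therefore $|T_{ab}(g-g^{ab},\varphi)|$ is at most
\[
2\tau\big(|g_a-g_b|+|g_{\sigma a}-g_{\sigma b}|\big)
\big(|\varphi_a-\varphi_b|+|\varphi_{\sigma a}-\varphi_{\sigma b}|\big).
\]
After relabeling ports by $\sigma$ where needed, each of the four products is of
the form in Lemma~\ref{lem:energy}. So $\gamma$ times the double sum in
(\ref{eq:parts}) is $O(\tau(\lambda+\log w))$. By (\ref{eq:mean}),
(\ref{eq:var}) and the same lemma,
$\gamma|\bar Y(g,\varphi)|=O((\lambda+\log w)/w)$.

For every $\sigma$, the bracket in (\ref{eq:parts}) is
$O(D(V)/(1-\gamma))=O(we^\lambda)$. By Lemma~\ref{lem:good}, the matchings that
are not good contribute $O(1/w)$. Since $1/w\le\tau$, the lemma follows.
\qed\end{proof}

\subsection{Repeated squaring}
It remains to keep the wirings light through all $J$ levels. Joining two edges
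can double the resistance between their ends. Squaring the chain nearly halves
it, and the two effects cancel.

\begin{lemma}\label{lem:light}
The pair $(\theta_0,\beta)$ is $(4/w)$-light. If $(\theta,\gamma)$ is
$\tau'$-light and $\sigma$ is good, then $(\theta^\sigma,\gamma^2)$ is
$\big(\tau'/(1-\delta)+2/w\big)$-light.
\end{lemma}

\begin{proof}
For $\theta_0$, every term of $\En$ occurs $w$ times. By (\ref{eq:M}), each
$\xi\in\R^V$ and each port $a$ satisfy $\beta w(\nabla_a\xi)^2\le\xi^TM\xi$. If
$\far(a)\in B$, then also $\beta w\,\xi(o(a))^2\le\xi^TM\xi$. Hence
$\beta(\xi(x)-\xi(y))^2\le(4/w)\,\xi^TM\xi$ for every two-step pair $(x,y)$.
This is the first statement.

For the second, let $W=\gamma D^{1/2}(P_\sigma|_V)D^{-1/2}$. Then
$M_\sigma=D^{1/2}(I-W)D^{1/2}$, and the matrix that defines lightness for
$(\theta^\sigma,\gamma^2)$ is $M_+=D^{1/2}(I-W^2)D^{1/2}$. Since $M\preceq D$
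and $\sigma$ is good, $W\succeq-\delta I$. The identity
$2(I-W^2)^{-1}=(I-W)^{-1}+(I+W)^{-1}$ now gives
\begin{equation}\label{eq:half}
M_+^{-1}\preceq\tfrac12M_\sigma^{-1}+D^{-1}.
\end{equation}

The quantity $\Res(x,y)=(e_x-e_y)^TM_\sigma^{-1}(e_x-e_y)$ is an effective
resistance, so it satisfies the triangle inequality. For every port $h$, the
pair $(o(h),o(\theta^\sigma h))$ is a two-step pair of $\theta$. Its resistance
is therefore at most $\tau'/(\gamma(1-\delta))$. A two-step pair $(x,y)$ of
$\theta^\sigma$ is joined by at most two such pairs. By (\ref{eq:half}),
\[
\gamma^2(e_x-e_y)^TM_+^{-1}(e_x-e_y)
\le\frac\gamma2\Res(x,y)+\frac2w\le\frac{\tau'}{1-\delta}+\frac2w .
\]
\qed\end{proof}

\begin{proof}[Lemma~\ref{lem:geom}]
Let $0\le j<J$, and suppose $\sigma_0,\dots,\sigma_{j-1}$ are good at their
levels. Since $(1-\delta)^J\ge3/4$, Lemma~\ref{lem:light} shows that
$(\theta_j,\beta_{j+1})$ is light with parameter $\frac43(4+2j)/w\le\tau$. By
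Lemma~\ref{lem:good} and induction, all these pairs are $\tau$-light except with
probability at most $J/w^2$.

Fix $f:V\cup B\to[0,1]$. Let $Q_j=(I+\beta_jP_j)/(1+\beta_j)$ and
\[
H_j=\E\big[\chi_uQ_1\cdots Q_j\,\Pi_{\beta_{j+1}}(P_j^2)f\big],
\qquad0\le j\le J .
\]
Then $H_0=\chi_u\Pi_\beta(P_0^2)f$. By (\ref{eq:product}),
\[
H_{j+1}=\E\big[\chi_uQ_1\cdots Q_j\,\Pi_{\beta_{j+1}}(P_{j+1})f\big].
\]
The distribution $\chi_uQ_1\cdots Q_j$ and the wiring $\theta_j$ depend only on
$\sigma_0,\dots,\sigma_{j-1}$. Condition on these matchings and apply
Lemma~\ref{lem:bias} to $\sigma_j$. This gives
$|H_{j+1}-H_j|=O(\tau(\lambda+\log w))+J/w^2$. Summing over $j$,
\[
|H_J-H_0|=O\big(\lambda^2(\lambda+\log w)/w\big)\le\eta/2
\]
when $C$ is large. The expected value of $f$ at the output of \Geom\ is
$\E[\chi_uQ_1\cdots Q_Jf]$. It differs from $H_J$ by at most
$\beta_{J+1}\le e^{-2^J(1-\beta)}\le\eta/4$.
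\qed\end{proof}

\section{Computing Heat Kernel Pagerank}
\label{sec:hkpr}
To sample from $\rho_{t,u}$, draw a Poisson variable $T$ of mean $t$ and run
\Range\ with length $T$. This implements the destination query assumed
in~\cite{cs}, and gives the following form of their approximation theorem.

\begin{theorem}\label{thm:hkpr}
There is an algorithm that, given $G$, $u$, $t$ and $\epsilon$, outputs an
$\epsilon$-approximate vector of $\rho_{t,u}$ with probability at least
$1-\epsilon/2$. If $k\ge1$ and $\P(R_T>k)\le\epsilon/10$, then with probability
at least $1-\epsilon/2$ it runs in time $k\,(L/\epsilon)^{O(1)}$.
\end{theorem}

\begin{proof}
Start $r=\lceil C\epsilon^{-2}\log(2/\epsilon)\rceil$ independent samplers, each
with error $\epsilon/100$, and interleave their steps. Stop when at most
$\epsilon r/4$ are unfinished. Let $\hat\rho(v)$ be the number of finished
samplers with output $v$, divided by $r$. Return
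$\nu=\max(\hat\rho-\epsilon/2,0)$.

Consider the outputs that all $r$ samplers would eventually give. By the
Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution is within
$\epsilon/5$ of its mean in every coordinate, with probability at least
$1-\epsilon/2$. In that case
$\|\hat\rho-\rho_{t,u}\|_\infty\le\epsilon/4+\epsilon/5+\epsilon/100<\epsilon/2$.
So $\rho_{t,u}-\epsilon\le\nu\le\rho_{t,u}$, which implies both conditions of
Definition~\ref{def:approx}.

We have $\P(T>100(t+1)/\epsilon)\le\epsilon/100$. By
Theorem~\ref{thm:main}(iii), each sampler therefore finishes in time
$k(L/\epsilon)^{O(1)}$ except with probability at most $0.14\epsilon$. By
Hoeffding's inequality, at most $\epsilon r/4$ of them take longer, with
probability at least $1-\epsilon/2$.
\qed\end{proof}

The target set allows us to sample hitting points as well. If $G$ is connected
and $A\ne\emptyset$, the expected time to reach $A$ is at most $2m^2$. With
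$t=\lceil2m^2/\epsilon\rceil$, \Range\ thus samples the first vertex of $A$ that
the walk meets, to error $2\epsilon$. Averaging values given on $A$ over such
samples evaluates their harmonic extension at $u$. For random targets the range
can be bounded on every graph.

\begin{corollary}
Let $b\ge1$, and put each vertex $v$ in $A$ independently with probability
$\min(1,d_v/b)$. Then \Range\ runs in time $b\,(L/\epsilon)^{O(1)}$ with
probability at least $1-4\epsilon$.
\end{corollary}

\begin{proof}
Draw the unstopped walk first and $A$ afterwards. If $R_t>k$, then $A$ misses the
vertices from which the first $\lfloor k\rfloor+1$ distinct edges were traversed.
Their degrees sum to more than $k$, so $\P(R_t>k)\le e^{-k/b}$. Take
$k=b\log(1/\epsilon)$ in Theorem~\ref{thm:main}(iii).
\qed\end{proof}

On a long cycle, direct simulation needs about $b^2$ steps for the same task.

\section{A Lower Bound on Every Graph}
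\label{sec:lower}
An algorithm that reads much less than the range cannot tell whether one of the
edges it skipped leads somewhere else. The next theorem makes this precise, with
$A=\emptyset$.

\begin{theorem}\label{thm:lower}
Fix a graph $G$ with $m$ edges, a seed $u$, $t>0$ and $0<\epsilon<1/3$. Suppose
that on all graphs with at most $2m+\lceil2mt/\epsilon\rceil$ edges, an
algorithm does one of the following:
\begin{enumerate}[label={(\alph*)}]
\item samples $X_t$ to total variation error $\epsilon$, where $t$ is an integer;
\item samples from $\rho_{t,u}$ to total variation error $\epsilon$;
\item outputs an $\epsilon$-approximate vector of $\rho_{t,u}$ with probability
at least $1-\epsilon$.
\end{enumerate}
Let $R=R_t$ in case (a), and $R=R_T$ in the other cases. Then for every $k\ge1$,
the algorithm makes more than $\epsilon k/\log(1/\epsilon)$ queries on $G$ with
probability at least $\P(R>k)-7\epsilon$.
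\end{theorem}

\begin{proof}
Put each edge in a set $F$ independently with probability
$p=\min(1,k^{-1}\log(1/\epsilon))$. Form $G_F$ by adding a star with center $z$
and $\lceil2mt/\epsilon\rceil$ leaves, and replacing each edge $xy\in F$ by $xz$
and $yz$. The new edges take the positions of $xy$ in the lists of $x$ and $y$.
Let $\pi_F$ be the probability that the walk on $G$ traverses an edge of $F$.
Then $\E\,\pi_F\ge\P(R>k)-\epsilon$.

The walk on $G_F$ reaches $z$ with probability $\pi_F$. Each step inside the star
leaves it with probability at most $\epsilon/t$. So the probability of ever
leaving the star is at most $\epsilon$.

In cases (a) and (b), the walk ends in the star with probability at least
$\pi_F-\epsilon$. The algorithm must then output a vertex of the star, and hence
see $z$, with probability at least $\pi_F-2\epsilon$.

In case (c), view the walk in continuous time. A walk confined to the star and
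started at $z$ is at $z$ with probability at least $1/2$ at every later time. So
the heat kernel pagerank of $z$ in $G_F$ is at least $\pi_F/2-\epsilon$. If
$\pi_F>4\epsilon$, a correct output has $z$ in its support. This condition on $F$
holds with probability at least $\E\,\pi_F-4\epsilon$.

In all three cases, the algorithm run on $G_F$ sees $z$ with probability at least
$\E\,\pi_F-5\epsilon$. With the same random choices, its runs on $G$ and $G_F$
agree until it queries an edge of $F$. Let $q=\epsilon k/\log(1/\epsilon)$. The
first $\lfloor q\rfloor$ queries on $G$ meet $F$ with probability at most
$pq\le\epsilon$. Hence the run on $G$ makes more than $q$ queries with
probability at least $\E\,\pi_F-6\epsilon\ge\P(R>k)-7\epsilon$.
\qed\end{proof}

The larger edge bound in Theorem~\ref{thm:lower} changes $L$ only by a constant
factor. Thus, if any correct sampler uses at most $q\ge1$ queries on some input
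with probability $1-\epsilon$, then \Range\ runs on that input in time
$q\,(L/\epsilon)^{O(1)}$ with probability at least $1-11\epsilon$.

\begin{remark}
We have not optimized the exponents. Our error bound is averaged over the
matchings, so independent samples need fresh tables. It remains open whether the
dependence on $1/\epsilon$ in Theorem~\ref{thm:main} can be made logarithmic, and
whether the theorem extends to weighted or directed graphs.
\end{remark}

\end{document}
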